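# The Sample Complexity of Distributionally Robust ERM When the Shift Sees Only Part of the Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider binary classification over a class of VC dimension $d$, with test distributions in a Cressie–Read ball of order $k>1$ and radius $\rho>0$. Aigner-Horev, Rosenberg and Weiss showed that the robust excess risk of empirical risk minimization (ERM) is of order $(d/n)^{1/(k_\star\vee2)}$ up to logarithms, where $k_\star=k/(k-1)$, and that no learner does better. Their shift may depend on the whole training sample.

We determine how far the rate of ERM improves when $s$ of the $n$ examples are hidden from the shift and the benchmark is unchanged. For fixed $\rho$, $k>2$ and $d\le s\le n$, the worst-case expected excess is
$$\tilde\Theta\left(\sqrt{\frac dn}\,\Big(\frac ds\Big)^{\frac12-\frac1k}\right),$$
for every class and every ERM. Hiding $O(d)$ examples leaves the rate unchanged, and for $k\le2$ so does hiding all of them. We also obtain the dependence on $\rho$. For shifts independent of the sample, the minimax PAC sample complexity is $\Theta\big(d\varepsilon^{-k_\star}+\varepsilon^{-(k_\star\vee2)}\log\delta^{-1}\big)$, and every ERM attains it with no logarithmic loss.

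The main tool is a stability inequality for arbitrary proper learners. It bounds the generalization gap by the disagreement caused by resampling $s$ examples, plus $\tilde O(d/\sqrt{ns})$.

## 1. Introduction

The distributionally robust risk of a learned classifier is a supremum over test distributions, taken after training. The maximizing distribution puts extra weight exactly where that classifier errs. Many shifts are less well informed. A change of population does not depend on which examples were drawn, and an attacker may know a public data set but not the private data added to it.

Aigner-Horev, Rosenberg and Weiss (2026), henceforth ARW, determined the rates against a fully informed shift. We ask how much of the sample the shift must see for these rates to persist, keeping their uncertainty sets, benchmark and algorithm.

*Notation.* The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on $k$ and on any displayed subscripts. Tildes also hide powers of $\log n$. We write $Pf=\mathbb E_Pf$, use $\wedge,\vee$ for minimum and maximum, and use $\|\cdot\|$ for the Euclidean norm. Learning rules and suprema over classes are assumed measurable.

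### 1.1 Partially Informed Shifts: Problem Setup

Let $\mathcal H$ be a class of classifiers $\mathcal X\to\{-1,1\}$ with $\mathrm{VC}(\mathcal H)=d\ge2$. Let $A_h=\{(x,y):h(x)\ne y\}$, let $\ell_h$ be its indicator, and let $\mathrm{err}_P(h)=P(A_h)$. With $f_k(t)=(t^k-kt+k-1)/(k(k-1))$, set
$$\mathcal U(P)=\{Q\ll P:\ Pf_k(dQ/dP)\le\rho\},\qquad \mathcal R(h;P)=\sup_{Q\in\mathcal U(P)}\mathrm{err}_Q(h).$$
The benchmark is $\mathcal R^\star(P)=\inf_{h\in\mathcal H}\mathcal R(h;P)$.

A learning rule $r_n$ maps a sample $S=(Z_1,\dots,Z_n)\sim P^n$ to a classifier. It is *proper* if its outputs lie in $\mathcal H$. An *ERM* is a proper rule minimizing the empirical error $\mathrm{err}_{P_n}$, with arbitrary tie-breaking. We denote its output by $\hat h$.

**Definition 1 ($s$-blind shifts).** Let $0\le s\le n$, and let $I$ be a uniformly random $s$-subset of $\{1,\dots,n\}$, independent of $S$. The *view* is $W=(I,(Z_i)_{i\notin I})$. An *$s$-blind shift* is a measurable map $W\mapsto Q_W\in\mathcal U(P)$, which may be designed with knowledge of $P$ and $r_n$. Set
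$$\mathcal E_s(r_n)=\sup_P\ \sup_{s\text{-blind shifts}}\Big\{\mathbb E\,\mathrm{err}_{Q_W}(r_n(S))-\mathcal R^\star(P)\Big\}.$$

For a permutation-invariant rule, one may equivalently hide the last $s$ examples. The case $s=0$ is the expected robust excess risk of ARW. The case $s=n$ is an *oblivious* shift.

### 1.2 Relevant Prior Results

Hu et al. (2018) showed that robust $0$–$1$ risk is a monotone function of ordinary error. Duchi and Namkoong (2021) found the exponent $1/(k_\star\vee2)$ for bounded losses, and Zhou and Liu (2023) studied VC classes for $k=2$.

ARW proved the following lower bound, for fixed $k,\rho$ and sufficiently small $\varepsilon,\delta$. If a rule satisfies $\mathcal R(r_n(S);P)\le\mathcal R^\star(P)+\varepsilon$ with probability at least $1-\delta$ for every $P$, then
$$n\gtrsim_\rho\frac{d+\log(1/\delta)}{\varepsilon^{k_\star\vee2}}.\tag{1}$$
They also showed that ERM matches (1) up to a logarithm. Better learners, such as the optimal agnostic learner of Mathiasen, Qian and Zhivotovskiy (2026), can therefore gain only logarithmic factors in that model. These results do not say whether the cost (1) is due to the size of the shift or to its dependence on the sample.

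### 1.3 Main Results: Abridged Formulations

**Theorem 2 (Abridged formulation).** *Fix $k>1$ and $\rho>0$. Let $n\ge C_{k,\rho}\,d$ and $0\le s\le n$. For every class of VC dimension $d\ge2$ and every ERM,*
$$\mathcal E_s(\mathrm{ERM})=\begin{cases}\tilde\Theta_{k,\rho}\big((d/n)^{1/k_\star}\big),&1<k\le2,\\[4pt] \tilde\Theta_{k,\rho}\Big(\sqrt{d/n}\;(1\wedge d/s)^{\frac12-\frac1k}\Big),&k>2.\end{cases}$$

Theorems 7 and 8 give the dependence on $\rho$. Theorem 9 gives the PAC sample complexity against oblivious shifts.

| Hidden examples | Samples for expected excess $\varepsilon$ | Rate-determining error level |
|---|---|---|
| $s=0$ (ARW) | $d/\varepsilon^2$ | constant |
| $s\lesssim d$ | $d/\varepsilon^2$ | constant |
| $d\le s\le n$ | $(d/\varepsilon^2)(d/s)^{1-2/k}$ | $d/s$ |
| $s\asymp n$ | $d/\varepsilon^{k_\star}$ | $d/n$ |

*Table 1: ERM for fixed $\rho>0$ and $k>2$, up to logarithmic factors.*

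#### 1.3.1 Our Approach: An Overview

A shift that sees only $W$ plays against the averaged loss $\bar f=\mathbb E[\ell_{\hat h}\mid W]$. Fractional losses are harder to inflate than indicators. As a result, the shift loses a multiple of $V_s$, the expected disagreement between $\hat h$ and a copy trained with the hidden examples redrawn.

The excess error of ERM is at most its generalization gap in expectation. We therefore need to show that a large gap forces a large $V_s$. Treating the hidden examples as a sample of their own would leave a remainder of order $d/s$, which improves on $\sqrt{d/n}$ only when $s\gg\sqrt{dn}$. We obtain the remainder $d/\sqrt{ns}$ from a noise-sensitivity inequality on the Boolean cube.

For the lower bound, we place mass of order $d/s$ on $d-1$ noisy points, so that most of them receive no hidden example. The shift attacks the majority vote of the visible examples. ERM may use hidden data to break ties, and this costs the shift the same order as it gains. The gain is the larger of the two because $k_\star<2$.

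*Organization.* Section 2 treats averaged losses, Section 3 stability, and Section 4 the rates. Their proofs are in Appendices A, B and C. Section 5 discusses related work and what remains open.

## 2. Inflation of Averaged Losses

We use the following facts from Section 2 and Appendix A of ARW. Put $M=1+k(k-1)\rho$ and $p_c=M^{-1/(k-1)}$. A density $L=dQ/dP$ is feasible exactly when $PL^k\le M$. There is a continuous nondecreasing map $\mathcal Q$, with $\mathcal Q(0)=0$ and $\mathcal Q=1$ on $[p_c,1]$, such that $\mathcal R(h;P)=\mathcal Q(\mathrm{err}_P(h))$.

For an event of probability $p\in(0,p_c)$, the *worst-case shift* has density $u=\mathcal Q(p)/p>1$ on the event and $v=(1-\mathcal Q(p))/(1-p)\in(0,1)$ off it. Moreover,
$$pu^k+(1-p)v^k=M,\qquad \mathcal Q'(p)=\frac{u^k-v^k}{k_\star(u^{k-1}-v^{k-1})},\tag{2}$$
$$u/k_\star\le\mathcal Q'(p)\le u,\qquad u\asymp1+(\rho/p)^{1/k}.\tag{3}$$
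Cauchy's mean value theorem applied to (2) also gives $\mathcal Q'(p)\ge v$. By (3), $u$ is nonincreasing in $p$.

**Lemma 3 (Averaged losses).** *There is $c_k\in(0,1]$ such that the following holds with $\gamma_p=c_k(1\wedge\sqrt{\rho/p})$. For all $p\in(0,p_c)$, all $Q\in\mathcal U(P)$ and all measurable $f$ with values in $[0,1]$,*
$$Qf\le\mathcal Q(p)+\mathcal Q'(p)\Big(Pf-p-\gamma_p\,P[f(1-f)]\Big).$$

## 3. Generalization and Resampling

We begin with a localized form of the relative VC bound.

**Lemma 4 (Localized VC bound).** *Let $\mathcal C$ be a class of subsets of a fixed set $B$, with VC dimension at most $d$. With probability at least $1-\delta$, for all $A\in\mathcal C$ and $\alpha\in(0,1]$,*
$$|P(A)-P_n(A)|\le\alpha P(A)+C\,\frac{d\log(e+nP(B)/d)+\log(1/\delta)}{\alpha n},$$
*where $C$ is universal.*

We apply it to error sets and to their differences and symmetric differences. These classes have VC dimension $O(d)$.

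The next lemma is the core of the upper bound. It says that a map with small range can correlate with its input only by being sensitive to noise.

**Lemma 5 (Cube inequality).** *Let $n\ge2$ and $D\ge1$, and let $T\subseteq\{-1,0,1\}^n$ satisfy $|T|\le e^D$. Let $\sigma$ be uniform on $\{-1,1\}^n$, and obtain $\sigma'$ by flipping each sign independently with probability $\lambda\in(0,1/2]$. For every $F:\{-1,1\}^n\to T$ and $\alpha\in(0,1]$,*
$$\mathbb E\langle\sigma,F(\sigma)\rangle\le4\alpha\,\mathbb E\|F(\sigma)-F(\sigma')\|^2+\frac{13D}{\alpha}\sqrt{\frac{\log(2n^2)}{\lambda}}.$$

Let $S'$ be obtained from $S$ by redrawing the examples indexed by $I$. Put $\bar f_W=\mathbb E[\ell_{r_n(S)}\mid W]$. Since $S$ and $S'$ are i.i.d. given $W$,
$$V_s:=\mathbb E\,P\big(r_n(S)\ne r_n(S')\big)=2\,\mathbb E\,P[\bar f_W(1-\bar f_W)].\tag{4}$$

**Theorem 6 (Stability inequality).** *Let $n\ge d$ and $1\le s\le n$. For every proper rule $r_n$, every $P$ and every $\alpha\in(0,1]$,*
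$$\mathbb E\big[\mathrm{err}_P(r_n(S))-\mathrm{err}_{P_n}(r_n(S))\big]\le\alpha V_s+\frac{C\,d\log^{3/2}n}{\alpha\sqrt{ns}},$$
*where $C$ is universal.*

## 4. Sample Complexity Analysis

### 4.1 Partially Informed Shifts

Let $\tau=1\wedge(d/s)$, with $\tau=1$ for $s=0$. Note that $\tau\ge d/n$. Define the critical error level and the rate by
$$p_s=\begin{cases}d/n,&k\le2,\\ \tau\wedge p_c,&k>2,\end{cases}\qquad \Psi_s=\sqrt{\frac dn}\left[\Big(1\wedge\sqrt{\frac\tau\rho}\Big)+\rho^{1/k}p_s^{\frac12-\frac1k}\right].\tag{5}$$

**Theorem 7 (Upper bound).** *Let $k>1$, $\rho>0$, $n>d/p_c$ and $0\le s\le n$. Every ERM satisfies*
$$\mathcal E_s(\mathrm{ERM})\lesssim\Psi_s\log^{3/2}n.$$

**Theorem 8 (Lower bounds).** *Let $k>1$, $\rho>0$ and $0\le s\le n$, and let $\mathcal H$ be any class of VC dimension $d\ge2$.*

*(a) If $n\ge d/p_c$, every learning rule satisfies $\mathcal E_s(r_n)\gtrsim\rho^{1/k}(d/n)^{1/k_\star}$.*

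*(b) If $n\ge C_kd/p_c$, every ERM satisfies $\mathcal E_s(\mathrm{ERM})\gtrsim\Psi_s$.*

Fixing $\rho$ gives Theorem 2. At $s=0$, formula (5) reproduces the rate of ARW, including its dependence on $\rho$. As $\rho\downarrow0$, it tends to $\sqrt{d/n}$ for every $s$. For $\rho\le1$ and $k>2$, the rate begins to improve at $s\asymp d/\rho$.

### 4.2 Oblivious Shifts

Let $\mathcal M^{\mathrm{obl}}(\varepsilon,\delta,N)$ be the least $n$ for which some rule satisfies, for every $P$ and all fixed $Q_1,\dots,Q_N\in\mathcal U(P)$,
$$\Pr\Big[\max_{j\le N}\mathrm{err}_{Q_j}(r_n(S))\le\mathcal R^\star(P)+\varepsilon\Big]\ge1-\delta.$$
The case $N=1$ is an oblivious shift. General $N$ describes a shift that receives $\log_2N$ arbitrary bits about the sample.

**Theorem 9 (PAC sample complexity).** *Fix $k>1$ and $\rho>0$. For every class of VC dimension $d\ge2$, all $1\le N\le2^d$, and all $\varepsilon,\delta\le c_{k,\rho}$,*
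$$\mathcal M^{\mathrm{obl}}(\varepsilon,\delta,N)\asymp_\rho\frac d{\varepsilon^{k_\star}}+\frac{\log(N/\delta)}{\varepsilon^{k_\star\vee2}}.$$
*Every ERM attains the upper bound.*

For $k>2$, each bit therefore contributes order $\varepsilon^{-2}$ samples, and $d$ bits restore the full cost (1).

## 5. Comparison with Prior Work and Open Questions

In the analysis of ARW, the worst error level is an endpoint of $[d/n,p_c]$. For $k>2$, hiding data moves it to the interior point $d/s$, which travels from one endpoint to the other as $s$ grows.

Zhai et al. (2021) observed that averaging classifiers lowers robust $0$–$1$ risk, in the case of CVaR. Blanc (2026) obtains related gains under adversarial noise. Offsetting estimation error by a convexity gain is the mechanism of aggregation (Audibert, 2009) and of fast rates with abstention (Bousquet and Zhivotovskiy, 2021), and our use of Lemma 3 follows that idea. Here the classifier is deterministic, and the averaging comes only from what the shift does not know. The new task is to quantify how much averaging ERM supplies by itself.

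Mandal (2026) proves fast robust rates for policy learning under a margin condition, which we do not assume. Deng et al. (2020) and Blanc and Valiant (2024) compare informed and oblivious adversaries that corrupt the training data.

Classical stability bounds replace one example (Bousquet and Elisseeff, 2002), whereas Theorem 6 replaces a block. The factor $\sqrt\lambda$ in Lemma 5 is familiar from scalar noise-sensitivity bounds for functions far from juntas (Bourgain, 2002) and in Gaussian space (Kindler and O'Donnell, 2012). Lemma 5 makes no assumption on influences. Its proof borrows three devices:

- exponential weighting (Leung and Barron, 2006);
- Gaussian noise added only in the analysis (Neu et al., 2021);
- the argument behind the level-1 inequality (O'Donnell, 2014).

Apart from the logarithmic gap, two questions remain. For $0<s<n$, our bounds are in expectation, and the high-probability rate may differ because the excess can be negative. Also, Theorem 8(b) concerns ERM, and we do not claim that ERM is optimal among all rules for intermediate $s$.

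## Appendix A. Supplementary Material for Section 2

**Proof of Lemma 3.** Put
$$\Delta=u^{k-1}-v^{k-1},\qquad \psi(x)=v^{k-1}+\Delta x,\qquad \phi=\psi^{k_\star}/k_\star.$$
Young's inequality gives $L\psi(f)\le L^k/k+\phi(f)$ for $L=dQ/dP$. Integrating,
$$v^{k-1}+\Delta\,Qf\le M/k+P\phi(f).$$
By (2), we have $\phi(1)-\phi(0)=\Delta\mathcal Q'(p)$ and
$$v^{k-1}+\Delta\,\mathcal Q(p)=M=M/k+(1-p)\phi(0)+p\phi(1).$$
Let $\kappa(x)=(1-x)\phi(0)+x\phi(1)-\phi(x)$. Subtracting the two displays gives
$$Qf-\mathcal Q(p)\le\mathcal Q'(p)(Pf-p)-P\kappa(f)/\Delta.$$

The function $\kappa$ is concave and vanishes at $0$ and $1$, so $\kappa(x)\ge2\kappa(\frac12)x(1-x)$. On $[\frac12,1]$ we have $u^{k-1}/2\le\psi\le u^{k-1}$, and $\phi''=(k_\star-1)\Delta^2\psi^{k_\star-2}$. Hence
$$\kappa(\tfrac12)=\tfrac12\int_0^1\big(y\wedge(1-y)\big)\phi''(y)\,dy\gtrsim\Delta^2u^{2-k}.$$
It follows that
$$\kappa(\tfrac12)/\Delta\gtrsim u\big(1-(v/u)^{k-1}\big)\gtrsim\mathcal Q'(p)\,\frac{u-v}{u}.$$

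It remains to show $(u-v)/u\gtrsim1\wedge\sqrt{\rho/p}$. If $u-v>\frac12$, then $u<1+(u-v)$ gives $(u-v)/u>\frac13$. Otherwise $u,v\in[\frac12,\frac32]$, and
$$\rho=pf_k(u)+(1-p)f_k(v)\lesssim p(u-1)^2+(1-p)(1-v)^2=p(1-p)(u-v)^2.\qquad\blacksquare$$

## Appendix B. Supplementary Material for Section 3

### B.1 Proof of Lemma 4: Localized VC Bound

Let $\Gamma(j)=d\log(e+j/d)+\log(1/\delta)$, and condition on the number $J$ of examples in $B$. Apply the relative VC bound (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1; see also ARW, Appendix B.1) to $P(\cdot\mid B)$. With probability $1-\delta/2$, uniformly in $A$,
$$|nP_n(A)-JP(A\mid B)|\lesssim\sqrt{JP(A\mid B)\,\Gamma(J)}+\Gamma(J).$$
This is trivial when $J<d$.

Let $\Lambda=\log(e/\delta)$. By Bernstein's inequality, $|J-nP(B)|\lesssim\sqrt{nP(B)\Lambda}+\Lambda$ with probability $1-\delta/2$. On this event, $\Gamma(J)\lesssim\Gamma:=\Gamma(nP(B))$ and
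$$|JP(A\mid B)-nP(A)|\lesssim\sqrt{nP(A)\Lambda}+\Lambda.$$
Thus $n|P_n(A)-P(A)|\lesssim\sqrt{nP(A)\Gamma}+\Gamma$, and the AM–GM inequality finishes the proof. $\blacksquare$

### B.2 Proof of Lemma 5: Cube Inequality

Set
$$\nu=\mathbb E\|F(\sigma)-F(\sigma')\|^2,\qquad\Lambda=\log(2n^2),\qquad t=\frac{\Lambda}{\lambda\alpha^2},\qquad G(\sigma)=\mathbb E[F(\sigma')\mid\sigma].$$
We compare $F$ with $\psi\circ G$, where $\psi$ is a smooth approximate projection onto $T$.

*Step 1: the smoothing map.* For $y\in\mathbb R^n$, let $\mu_y$ be the distribution on $T$ with weights proportional to $\exp(-\|y-x\|^2/(2t))$, and let $m(y)$ be its mean. With $g$ a standard Gaussian vector, define
$$\psi(y)=\mathbb E\,m(y+\sqrt t\,g).$$
The Jacobian of $m$ is $\mathrm{Cov}(\mu_y)/t$. Hence the Jacobian $J(y)$ of $\psi$ is symmetric, with entries at most $1/t$ in absolute value.

For a unit vector $e$, Gaussian integration by parts gives
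$$\partial_e\psi_i(y)=t^{-1/2}\,\mathbb E\big[\langle g,e\rangle\, m_i(y+\sqrt tg)\big],\qquad\partial_e^2\psi_i(y)=t^{-1}\,\mathbb E\big[(\langle g,e\rangle^2-1)\,m_i(y+\sqrt tg)\big].$$
Since $|m_i|\le1$, each row $J_i$ has norm at most $t^{-1/2}$. By symmetry, so does each column. Therefore, for all $y,z,i,j$,
$$|J_{ij}(y)|\le\frac1t,\qquad\sum_iJ_{ij}(y)^2\le\frac1t,\qquad|\psi_i(y+z)-\psi_i(y)-\langle J_i(y),z\rangle|\le\frac{\|z\|^2}t.\tag{6}$$

*Step 2: replacing $F$ by $\psi\circ G$.* Take $g$ independent of $\sigma$, put $Y=G(\sigma)+\sqrt tg$, and draw $X\sim\mu_Y$. Then $\mathbb E[X\mid\sigma]=\psi(G(\sigma))$. Let $R=X-F(\sigma)$.

The distribution $\mu_Y$ minimizes $\int\|Y-x\|^2d\mu/(2t)-\mathrm{Ent}(\mu)$, where $\mathrm{Ent}\le D$ is Shannon entropy. Comparison with the point mass at $F(\sigma)$ gives $\mathbb E\|Y-X\|^2\le\mathbb E\|Y-F\|^2+2tD$. Equivalently,
$$\mathbb E\|R\|^2\le2\,\mathbb E\langle G-F,R\rangle+2\sqrt t\,\mathbb E\langle g,R\rangle+2tD.$$
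Since $\mathbb E\|G-F\|^2\le\nu$, the first term on the right is at most $4\nu+\mathbb E\|R\|^2/4$.

For each fixed vector $b$,
$$\mathbb E\exp\Big(\tfrac1{8t}\big(2\sqrt t\langle g,b\rangle-\|b\|^2/4\big)\Big)=1.$$
Given $\sigma$, the vector $R$ takes at most $e^D$ values. Bounding a maximum by a sum of exponentials shows that the second term is at most $8tD+\mathbb E\|R\|^2/4$. Thus
$$\mathbb E\|R\|^2\le8\nu+20tD.$$

Likewise, $\mathbb E\exp(\langle\sigma,b\rangle/\sqrt t-\|b\|^2/(2t))\le1$ for each of the at most $e^{2D}$ vectors $b\in T-T$. Hence
$$\mathbb E\langle\sigma,F-\psi(G)\rangle=\mathbb E\langle\sigma,-R\rangle\le2D\sqrt t+\frac{\mathbb E\|R\|^2}{2\sqrt t}\le12D\sqrt t+\frac{4\nu}{\sqrt t}.\tag{7}$$

*Step 3: the correlation of $\psi\circ G$.* Let $\sigma^i$ be $\sigma$ with sign $i$ flipped, and let $z_i=G(\sigma^i)-G(\sigma)$, with coordinates $z_{ij}$. By (6),
$$\begin{aligned}\mathbb E\langle\sigma,\psi(G)\rangle&=\frac12\sum_i\mathbb E\,\sigma_i\big[\psi_i(G(\sigma))-\psi_i(G(\sigma^i))\big]\\&\le-\frac12\,\mathbb E\sum_{i,j}\sigma_iJ_{ij}(G(\sigma))\,z_{ij}+\frac1{2t}\,\mathbb E\sum_i\|z_i\|^2.\end{aligned}\tag{8}$$

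For the quadratic term, put $\theta=1-2\lambda$. For every integer $a\ge0$ we have $2\lambda a\theta^{2a}\le1-\theta^a$. The Fourier expansion of $F$ then gives
$$\mathbb E\sum_i\|z_i\|^2=4\sum_A|A|\theta^{2|A|}\|\hat F(A)\|^2\le\frac2\lambda\sum_A(1-\theta^{|A|})\|\hat F(A)\|^2=\frac\nu\lambda.$$

For the linear term, let $\eta_i$ indicate that $\sigma'_i\ne\sigma_i$. Conditioning on $\eta_i$ shows that
$$z_{ij}=\frac{1-2\lambda}{\lambda(1-\lambda)}\,\mathbb E\big[(F_j(\sigma')-F_j(\sigma))(\eta_i-\lambda)\mid\sigma\big].$$
So the linear term in (8) is at most
$$\frac1{2\lambda}\,\mathbb E\sum_j|F_j(\sigma')-F_j(\sigma)|\,|U_j|,\qquad U_j=\sum_i\sigma_iJ_{ij}(G(\sigma))(\eta_i-\lambda).$$

Given $\sigma$, the summands of $U_j$ are independent and centered. By (6), each is bounded by $1/t$, and their total variance is at most $\lambda/t$. Bernstein's inequality gives
$$|U_j|\le\sqrt{2\lambda\Lambda/t}+\Lambda/t\le(\sqrt2+1)\lambda\alpha$$
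except with probability $2e^{-\Lambda}=n^{-2}$. Also, $|U_j|\le n/t$ always. Since $F$ is integer-valued, $\mathbb E\sum_j|F_j(\sigma')-F_j(\sigma)|\le\nu$. The linear term is therefore at most $\frac54\alpha\nu+1/(\lambda t)$.

Adding (7) and (8),
$$\mathbb E\langle\sigma,F\rangle\le12D\sqrt t+\frac{4\nu}{\sqrt t}+\frac54\alpha\nu+\frac1{\lambda t}+\frac\nu{2\lambda t}\le13D\sqrt t+4\alpha\nu,$$
where the last step uses $\Lambda\ge2$ and $\lambda\le\frac12$. $\blacksquare$

### B.3 Proof of Theorem 6: Stability Inequality

We use the supersample form of symmetrization, as in Steinke and Zakynthinou (2020). Draw $2n$ independent examples $Z_{i,\pm1}$. Let $h_\sigma=r_n\big((Z_{i,\sigma_i})_{i\le n}\big)$ and
$$F_i(\sigma)=\ell_{h_\sigma}(Z_{i,-1})-\ell_{h_\sigma}(Z_{i,+1}).$$
Then $\langle\sigma,F(\sigma)\rangle$ is the loss on the unused examples minus the training loss. Its expectation is $n$ times the gap to be bounded.

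Given the $2n$ examples, Sauer's lemma bounds the size of the range of $F$ by $(2en/d)^d$. So Lemma 5 applies with $D\lesssim d\log n$. We take $\lambda=s/(2n)$.

The quantity $\|F(\sigma)-F(\sigma')\|^2$ is at most twice the number of the $2n$ examples on which $h_\sigma$ and $h_{\sigma'}$ disagree. Apply Lemma 4 to the disagreement sets with $\alpha=1$, and integrate the tail. This gives
$$\mathbb E\|F(\sigma)-F(\sigma')\|^2\le8n\,\mathbb E\,P(h_\sigma\ne h_{\sigma'})+Cd\log n.$$

Now $\mathbb E\,P(h_\sigma\ne h_{\sigma'})=\mathbb EV_K$ with $K\sim\mathrm{Bin}(n,\lambda)$. By (4), $V_j$ is twice an averaged conditional variance, so it is nondecreasing in $j$. Redrawing two disjoint random blocks in turn gives $V_{i+j}\le V_i+V_j$. Hence $V_j\le(1+j/s)V_s$, and $\mathbb EV_K\le\frac32V_s$.

Apply Lemma 5 with $\alpha/48$ in place of $\alpha$, average over the $2n$ examples, and divide by $n$. $\blacksquare$

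## Appendix C. Supplementary Material for Section 4

### C.1 Proof of Theorem 7: Upper Bound

Fix $P$, an $s$-blind shift and $h\in\mathcal H$. It suffices to bound the expected excess over $\mathcal R(h;P)$. We may assume $\mathrm{err}_P(h)<p_c$, since otherwise $\mathcal R(h;P)=1$.

Put $p=\mathrm{err}_P(h)\vee(d/n)$. Apply Lemma 3 to $Q_W$ and $\bar f_W$, take expectations, and use (4):
$$\mathbb E\,\mathrm{err}_{Q_W}(\hat h)\le\mathcal Q(p)+\mathcal Q'(p)\,\beta,\qquad \beta=\mathbb E\,\mathrm{err}_P(\hat h)-p-\tfrac12\gamma_pV_s.$$

We bound $\beta$ in two ways, both using $\mathbb E\,\mathrm{err}_{P_n}(\hat h)\le p$. Lemma 4 with $\alpha=\frac12\sqrt{d/(np)}$, integrated over the tail, gives $\beta\lesssim\sqrt{pd/n}\,\log n$. For $s\ge d$, Theorem 6 with $\alpha=\gamma_p/2$ gives $\beta\lesssim\gamma_p^{-1}\sqrt{\tau d/n}\,\log^{3/2}n$. Thus
$$\beta\lesssim\sqrt{d/n}\;\big(\sqrt p\wedge\gamma_p^{-1}\sqrt\tau\big)\log^{3/2}n.$$
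This also holds for $s<d$, where the minimum equals $\sqrt p$.

If $p\ge\rho$, then $\mathcal Q'(p)\lesssim1$ and $\gamma_p\asymp\sqrt{\rho/p}$. This yields the first term of (5).

If $p<\rho$, then $\mathcal Q'(p)\lesssim(\rho/p)^{1/k}$ and $\gamma_p\asymp1$. The function $p^{-1/k}\sqrt{p\wedge\tau}$ attains its maximum over $[d/n,p_c]$ at $p_s$. This yields the second term.

Finally, $\mathcal Q(p)\le\mathcal R(h;P)+\mathcal Q(d/n)$, and (3) gives $\mathcal Q(d/n)\lesssim d/n+\rho^{1/k}(d/n)^{1/k_\star}$. The second summand is at most $\Psi_s$. The first is at most the second when $\rho\ge d/n$. When $\rho<d/n$, we have $\Psi_s\ge\sqrt{d/n}$. $\blacksquare$

### C.2 Proof of Theorem 8: Lower Bounds

Put $d'=d-1$, and fix shattered points $x_0,x_1,\dots,x_{d'}$. We call $x_1,\dots,x_{d'}$ *active*. The distributions below are the classical shattered-set constructions, also used by ARW. The work lies in choosing the shift from the view.

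**Part (a).** For $b\in\{-1,1\}^{d'}$, let $P_b$ give mass $1/(2n)$ to each $(x_i,b_i)$ and the remaining mass to $(x_0,1)$. Then $\mathcal R^\star(P_b)=0$. Let $Q_b$ be the worst-case shift for the event $\{x\ne x_0\}$, which has probability $m=d'/(2n)<p_c$. This shift does not depend on the sample.

Each active point is unseen with probability at least $\frac12$. For uniform $b$, the fraction $X$ of misclassified active points therefore has mean at least $\frac14$. Moreover,
$$\mathrm{err}_{Q_b}(r_n(S))\ge\mathcal Q(m)X\gtrsim\rho^{1/k}(d/n)^{1/k_\star}X.\tag{9}$$
Averaging over $b$ proves (a). For later use, note that $\Pr[X\ge\frac18]\ge\frac17$.

**Common setup for part (b).** For $m,a\in(0,\frac12]$, let $w=m/d'$ and
$$P(x_i,\pm1)=w(1\pm a)/2,\qquad1\le i\le d'.$$
The remaining mass is placed at $x_0$, where $+1$ will be the more likely label. The all-plus labeling is then optimal. Call its error $p^\star$, so that $\mathcal R^\star(P)=\mathcal Q(p^\star)$. Each active point labeled $-1$ adds $wa$ to the error.

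Let $\xi_i$ and $\xi_i'$ be the sums of the visible and hidden labels at $x_i$. They are independent. Since the points are shattered, every ERM has $\hat h(x_i)=\mathrm{sign}(\xi_i+\xi_i')$ whenever this sum is nonzero.

Define a classifier $g$ by $g(x_0)=1$, and $g(x_i)=-1$ exactly when $\xi_i<0$. Let $p_g=\mathrm{err}_P(g)$, and let $Q_W$ be the worst-case shift for $A_g$. This shift is $s$-blind. Let $K$ be the number of active points where $\hat h\ne g$. A disagreement at $x_i$ forces $|\xi_i|\le|\xi_i'|$, so
$$\frac{\mathbb EK}{d'}\le\Pr[\xi_1=0]+2\,\mathbb E|\xi_1'|\cdot\max_j\Pr[\xi_1=j].\tag{10}$$

We need two normal approximations. Let $\xi$ be the label sum at $x_1$ over $n'$ examples. It has mean $\mu=n'wa$ and variance $\varsigma^2=n'w(1-wa^2)$. The generating function of $\xi+n'$ is the $n'$-th power of
$$\tfrac{w(1-a)}2+(1-w)x+\tfrac{w(1+a)}2x^2,$$
which has real roots because $w\le\frac12$. So $\xi+n'$ is distributed as a sum of independent Bernoulli variables. The Berry–Esseen theorem and Platonov's local limit theorem for such sums (see Pitman, 1997) give
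$$\Big|\Pr[\xi\le j]-\Phi\big(\tfrac{j-\mu}\varsigma\big)\Big|+\Big|\varsigma\Pr[\xi=j]-\varphi\big(\tfrac{j-\mu}\varsigma\big)\Big|\le\frac C\varsigma\tag{11}$$
for all integers $j$. Here $\Phi$ and $\varphi$ are the standard normal distribution function and density, and $C$ is universal.

**The second term of (5).** For $k\le2$, this is part (a). Let $k>2$. We have $k_\star<2$, and $z\Phi(-z)/\varphi(z)\to1$ as $z\to\infty$. So we can fix $z=z(k)>0$ with
$$2c_0:=z\Phi(-z)/k_\star-\varphi(z)/2\in(0,1).$$
Take $m=c_0p_s$, so that $sw\le2c_0$, and let $t=(n-s)w$. Let $t_k$ be a large constant, chosen below.

If $t<t_k$, then either $s>n/2$ or $m<2t_kd/n$. In both cases $p_s\lesssim d/n$, and part (a) suffices.

If $t\ge t_k$, take $a=z/\sqrt t$ and give $x_0$ the label $+1$ surely. Then
$$p^\star=m(1-a)/2\le p_g\le m(1+a)/2<p_c.$$
Let $u_\star=\mathcal Q(p^\star)/p^\star$. On $[p^\star,p_g]$ we have $\frac{1-a}{1+a}u_\star\le u\le u_\star$. Each disagreement with $g$ at an active point removes at most $u_\star w(1+a)/2$ from the shifted error, and $g$ makes no error at $x_0$. By (3),
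$$\mathrm{err}_{Q_W}(\hat h)-\mathcal Q(p^\star)\ge u_\star\Big[\frac{1-a}{1+a}\cdot\frac{p_g-p^\star}{k_\star}-\frac{1+a}2\,wK\Big].$$

By (10), (11) and $\mathbb E|\xi_1'|\le sw\le2c_0$,
$$\mathbb E(p_g-p^\star)=\frac m{\sqrt t}\big(z\Phi(-z)+o(1)\big),\qquad w\,\mathbb EK\le\frac m{\sqrt t}\big(\varphi(z)+2c_0+o(1)\big).$$
Here $o(1)\to0$ as $t\to\infty$, uniformly in $n,d,s,\rho$. For $t_k$ large enough, the expected excess is at least
$$\frac{c_0}2\cdot\frac{u_\star m}{\sqrt t}\gtrsim\Big(\frac\rho m\Big)^{1/k}\sqrt{\frac{md}n}\asymp\sqrt{\frac dn}\,\rho^{1/k}p_s^{\frac12-\frac1k}.$$

**The first term of (5).** Let $\rho_k$ be a small constant, chosen below. For $\rho>\rho_k$, the first term is at most a constant times the second. Indeed:

- if $k\le2$, then $p_s^{1/2-1/k}\ge1$;
- if $k>2$ and $p_s=\tau$, then $p_s^{1/2-1/k}\ge\sqrt\tau$;
- if $k>2$ and $p_s=p_c$, then $\rho^{1/k}p_s^{1/2-1/k}\gtrsim\rho^{1/(2k-2)}\gtrsim1$.

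Now let $\rho\le\rho_k$. With a small constant $c_1=c_1(k)$, take
$$m=\tfrac12\wedge\frac{c_1\tau}\rho,\qquad t=nw,\qquad a=t^{-1/2}.$$
Give $x_0$ the label $-1$ with conditional probability $\frac14$. We have $sw\le2c_1/\rho$ and $t\ge\frac n{2d}\wedge\frac{c_1}\rho$. Given $c_1$, we can make $t$ as large as needed by choosing $C_k$ large and $\rho_k$ small. We may also assume $p_c>\frac12$.

Both $p^\star$ and $p_g$ lie in $[\frac14,\frac12]$. For $p$ in this interval, $u\le4$ and $(u-1)^2\lesssim f_k(u)\le4\rho$. Also $u-v=(u-1)/(1-p)$. Hence $u,v\in[1-\eta,1+\eta]$ for some $\eta\lesssim\sqrt\rho$, and we may assume $\eta\le\frac12$.

It follows that $Q_W(x_0,1)\ge Q_W(x_0,-1)$. Resetting $\hat h(x_0)$ to $+1$ therefore cannot increase the shifted error, and we do so. Using $\mathcal Q'\ge v$,
$$\mathrm{err}_{Q_W}(g)=\mathcal Q(p_g)\ge\mathcal Q(p^\star)+(1-\eta)(p_g-p^\star).$$
Since $|dQ_W/dP-1|\le\eta$,
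$$\mathrm{err}_{Q_W}(\hat h)-\mathrm{err}_{Q_W}(g)\ge\mathrm{err}_P(\hat h)-p_g-\eta wK.$$
Adding these and using $p_g-p^\star\le ma$, the excess is at least
$$\mathrm{err}_P(\hat h)-p^\star-\eta\,(ma+wK).$$

By (11), for large $t$,
$$\mathbb E\,\mathrm{err}_P(\hat h)-p^\star\ge ma\Pr[\xi_1+\xi_1'<0]\ge ma/10.$$
Also $\mathbb E|\xi_1'|\le\sqrt{sw}+asw\le2\sqrt{sw}$. Therefore $w\,\mathbb EK\lesssim ma(1+\sqrt{sw})$. This follows from (10) and (11) when $s\le n/2$, and from $K\le d'$ otherwise.

The expected excess is thus at least $ma\big(\frac1{10}-C_k'(\sqrt\rho+\sqrt{c_1})\big)$. Choose $c_1$ and then $\rho_k$ small. This leaves
$$\frac{ma}{20}=\frac1{20}\sqrt{\frac{md'}n}\gtrsim\sqrt{\frac dn}\Big(1\wedge\sqrt{\frac\tau\rho}\Big).\qquad\blacksquare$$

### C.3 Proof of Theorem 9: PAC Sample Complexity

Constants in this proof depend on $k$ and $\rho$.

**Upper bound.** By a union bound, it suffices to treat $N=1$. Fix $Q$, and put $\Lambda=\log(e/\delta)$ and $a=(d+\Lambda)/n$. We show that for each fixed $h\in\mathcal H$, with probability at least $1-\delta$,
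$$\mathrm{err}_Q(\hat h)-\mathcal R(h;P)\lesssim a^{1/k_\star}+\sqrt{\Lambda/n}.\tag{12}$$
Taking $h$ nearly optimal then gives the claim.

Let $p=\mathrm{err}_P(h)\vee a$ and $K=p/a\ge1$. We may assume $p<p_c$, since (12) is trivial otherwise. Then $\mathcal Q(p)\le\mathcal R(h;P)+Ca^{1/k_\star}$, $\mathcal Q'(p)\lesssim p^{-1/k}$ and $\gamma_p\gtrsim1$.

We split the space by the size of $dQ/dP$. Aden-Ali et al. (2024) use a similar dyadic argument to remove logarithms. Put $\theta=a^{-1/k}/K$ and $B_j=\{dQ/dP>2^{-j}\theta\}$ for $j\ge0$. Markov's inequality gives $P(B_j)\le M2^{jk}K^ka$, so
$$d\log(e+nP(B_j)/d)+\log(2^{j+4}/\delta)\lesssim na\,\big(j+\log (eK)\big).$$

Write $f_g=\ell_g\mathbf 1_{B_0}$. Bernstein's inequality and Lemma 4 give an event $\Omega$ of probability at least $1-\delta/2$ on which, for all $j\ge0$ and $g,g'\in\mathcal H$,
$$P_n(A_{\hat h})\le P_n(A_h)\le p+C\sqrt{p\Lambda/n},\tag{13}$$
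$$P(A_g\cap B_j)\le2P_n(A_g)+Ca\big(j+\log (eK)\big),\tag{14}$$
$$(P-P_n)(f_g-f_{g'})\le\tfrac12\gamma_p\,P|f_g-f_{g'}|+Ca\log (eK).\tag{15}$$
By (13) and (14), $P(A_{\hat h}\cap B_j)\lesssim p(1+j)$ on $\Omega$. Hence
$$Q(A_{\hat h}\setminus B_0)\lesssim\sum_{j\ge1}2^{-j}\theta p(1+j)\lesssim a^{1/k_\star}.\tag{16}$$

It remains to control $Qf_{\hat h}$. Let $E=\Omega\cap\{Qf_{\hat h}>\mathcal Q(p)+\zeta\}$, and suppose $\Pr(E)>\delta/2$. The function $\bar f=\mathbb E[f_{\hat h}\mid E]$ is nonrandom, and $P\bar f\lesssim p$.

In (15), take $g=\hat h$ and draw $g'$ independently from the law of $\hat h$ given $E$. Averaging gives
$$\mathbb E\big[(P-P_n)(f_{\hat h}-\bar f)\mid E\big]\le\gamma_pP[\bar f(1-\bar f)]+Ca\log (eK).$$
Integrating Bernstein's inequality for the single function $\bar f$, and using $\Pr(E)>\delta/2$, gives $\mathbb E[(P-P_n)\bar f\mid E]\lesssim\sqrt{p\Lambda/n}$. Together with (13), these bounds yield
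$$P\bar f-p-\gamma_pP[\bar f(1-\bar f)]\lesssim a\log (eK)+\sqrt{p\Lambda/n}.$$

Lemma 3 now gives
$$\zeta<Q\bar f-\mathcal Q(p)\lesssim a^{1/k_\star}K^{-1/k}\log (eK)+p^{\frac12-\frac1k}\sqrt{\Lambda/n}\lesssim a^{1/k_\star}+\sqrt{\Lambda/n}.$$
The last step uses $p\le1$ when $k\ge2$, and $p\ge a\ge\Lambda/n$ when $k<2$. If $\zeta$ is a large enough multiple of the right-hand side, we must therefore have $\Pr(E)\le\delta/2$. With (16), this proves (12).

**Lower bound.** Suppose a rule meets the guarantee, with $\delta<\frac17$. If $n\ge d/p_c$, then (9) and $\Pr[X\ge\frac18]\ge\frac17$ give $n\gtrsim d/\varepsilon^{k_\star}$. If $n<d/p_c$, give the rule $\lceil d/p_c\rceil$ examples and let it ignore the extra ones. The same argument forces $\varepsilon\gtrsim1$, which is excluded.

Next, restrict to distributions supported on $b=2\vee\lfloor\log_2N\rfloor\le d$ shattered points. There are $2^b\le4N$ classifiers on these points, and each has a shift attaining its robust risk. Split these shifts into four lists of length at most $N$. By a union bound, the rule has robust excess risk at most $\varepsilon$ with probability at least $1-4\delta$. Applying (1) to the class of all labelings of the $b$ points gives $n\gtrsim\log(N/\delta)/\varepsilon^{k_\star\vee2}$. $\blacksquare$

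## References

- I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen and N. Zhivotovskiy. Majority-of-three: the simplest optimal learner? *COLT*, 2024.
- E. Aigner-Horev, D. Rosenberg and R. Weiss. The sample complexity of distributionally robust PAC learning under Cressie–Read divergences. arXiv:2608.04686, 2026.
- J.-Y. Audibert. Fast learning rates in statistical inference through aggregation. *Annals of Statistics*, 2009.
- G. Blanc. Robust learning with optimal error. arXiv:2604.02555, 2026.
- G. Blanc and G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548, 2024.
- S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.
- J. Bourgain. On the distribution of the Fourier spectrum of Boolean functions. *Israel Journal of Mathematics*, 2002.
- O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.
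- O. Bousquet and N. Zhivotovskiy. Fast classification rates without standard margin assumptions. *Information and Inference*, 2021.
- S. Deng, S. Garg, S. Jha, S. Mahloujifar, M. Mahmoody and A. Thakurta. A separation result between data-oblivious and data-aware poisoning attacks. arXiv:2003.12020, 2020.
- J. Duchi and H. Namkoong. Learning models with uniform performance via distributionally robust optimization. *Annals of Statistics*, 2021.
- W. Hu, G. Niu, I. Sato and M. Sugiyama. Does distributionally robust supervised learning give robust classifiers? *ICML*, 2018.
- G. Kindler and R. O'Donnell. Gaussian noise sensitivity and Fourier tails. *CCC*, 2012.
- G. Leung and A. Barron. Information theory and mixing least-squares regressions. *IEEE Transactions on Information Theory*, 2006.
- D. Mandal. Distributionally-robust policy learning with observational data. arXiv:2610.25591, 2026.
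- M. E. Mathiasen, J. Qian and N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.
- G. Neu, G. K. Dziugaite, M. Haghifam and D. M. Roy. Information-theoretic generalization bounds for stochastic gradient descent. *COLT*, 2021.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- J. Pitman. Probabilistic bounds on the coefficients of polynomials with only real zeros. *Journal of Combinatorial Theory A*, 1997.
- T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. *COLT*, 2020.
- R. Zhai, C. Dan, A. S. Suggala, Z. Kolter and P. Ravikumar. Boosted CVaR classification. *NeurIPS*, 2021.
- Z. Zhou and W. Liu. Sample complexity for distributionally robust learning under $\chi^2$-divergence. *JMLR*, 2023.
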